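# Matroid optimisation problems with the indicator of a face in the objective function

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Fischer and McCormick (Math. Program. 169:417–446, 2018) described the matroid polytope with a set of linearised nested monomials. Each of these monomials is the indicator function of a face of the matroid polytope. We ask what happens for an *arbitrary* face, such as the face of all minimum spanning trees or the face defined by a product of literals. We give a complete description for one arbitrary face, either alone or together with nested monomials that equal one on this face. It needs a new class of staircase inequalities, which can be separated by submodular function minimisation. We also prove that all these polytopes, including those of Fischer, Fischer and McCormick, have the integer decomposition property. This yields a Tutte–Nash-Williams type theorem and a polynomial-time algorithm for packing bases none of which has minimum weight. The results do not extend to arbitrary chains of faces. Two nested products of literals can destroy integer decomposition, and $l$ of them can force coefficients exponential in $l$.

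## 1 Introduction

Buchheim and Klein [5] proposed to add a single linearised product to a well-understood polytope and to determine the resulting convex hull. For spanning trees and forests this was done in [5,9]. Fischer, Fischer and McCormick [10] treated all matroids and all sets of nested monomials. They showed that the standard linearisation and suitably extended rank inequalities suffice. In [11] they obtained a similar result for the family of all monomials on a given set of variables.

Geometrically, the monomial $\prod_{e\in \bar E}x_e$ tells us whether an independent set lies in the face $\{x: x_e=1,\ e\in\bar E\}$. Many other properties define faces as well. Examples are that a set contains some given elements and avoids others, that a tree connects each of several given node sets internally, or that a basis is optimal for a second cost function. This leads to the question of this paper: *what is the linearised polytope if the monomial is replaced by the indicator of an arbitrary face, and do its integer points decompose as they do for a matroid polytope?*

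We first fix some notation. Let $M=(E,\mathcal I)$ be a matroid on $n$ elements, given by an oracle for its rank function $r$. We write $P_M$ for the convex hull of the incidence vectors $\chi^I$, $I\in\mathcal I$, and $Q_M$ for the base polytope, which is a face of $P_M$. We abbreviate $x(T)=\sum_{e\in T}x_e$, and $I\in F$ means $\chi^I\in F$. For faces $F\subseteq G$ we set
$$G\ominus F:=\operatorname{conv}\{v: v\text{ is a vertex of }G,\ v\notin F\}.$$
In Minkowski sums, summands with factor zero are omitted. A polytope $P$ has the *integer decomposition property* [3] if, for every positive integer $t$, each integer point of $tP$ is a sum of $t$ integer points of $P$.

Every non-empty face of $Q_M$ is obtained by imposing $x(A)=r(A)$ for all sets $A$ of a chain, and it is again the base polytope of a matroid. We also use the following three results. An *exchange* of a basis $B$ is a pair $(e,f)$ with $e\in B$ and $f\notin B$ such that $B-e+f$ is a basis.

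**Theorem 1** (see [4] and [15, Theorem 39.12, Corollary 39.12a, Theorem 39.13]) *Let $B$ be a basis and let $B'\subseteq E$ with $|B'|=|B|$.*

- (E1) *If $B'$ is a basis and $e\in B\setminus B'$, then $B-e+f$ and $B'+e-f$ are bases for some $f\in B'\setminus B$.*
- (E2) *If $B'$ is a basis, then the exchanges of $B$ contain a perfect matching between $B\setminus B'$ and $B'\setminus B$.*
- (E3) *If they contain exactly one such matching, then $B'$ is a basis.*

**Theorem 2** (Edmonds [8], see [15, Chapter 41]) *For matroids $N_1,\dots,N_k$ on $E$ and $x\in\mathbb Z^E$, the polytope $\{(u_1,\dots,u_k): u_i\in Q_{N_i},\ \sum_i u_i=x\}$ is integral. An optimal vertex for a linear objective can be found in polynomial time.*

This is weighted matroid intersection for $N_1\oplus\dots\oplus N_k$ and a partition matroid.

**Theorem 3** (Akrami, Raj and Végh [1]) *Let $B,B'$ be bases and let $S\subseteq E$. In polynomial time one can find bases $C,C'$ with $\chi^C+\chi^{C'}=\chi^B+\chi^{B'}$ such that $|C\cap S|$ and $|C'\cap S|$ differ by at most one.*

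This is the equitability theorem [1, Theorem 1.1], applied to the minor $(M|(B\cup B'))/(B\cap B')$.

Now let $l\ge0$ and $\emptyset=\bar E_0\subsetneq \bar E_1\subsetneq\dots\subsetneq\bar E_l\in\mathcal I$. We put
$$D_j:=\bar E_j\setminus\bar E_{j-1},\qquad F_j:=\{x\in P_M: x_e=1,\ e\in\bar E_j\}.$$
Let $F=F_{l+1}$ be an *arbitrary* non-empty face of $F_l$. In algorithmic statements, $F$ is given by a weight vector whose maximisers over $F_l$ form $F$. For $I\in\mathcal I$ let $y^I_j=1$ if $I\in F_j$ and $y_j^I=0$ otherwise. We consider the problem
$$\text{maximise}\ \Big\{c(I)+\sum_{j=1}^{l+1}\bar c_j\,y^I_j : I\in\mathcal I\Big\}.\tag{OPT-$F$}$$
For $F=F_l$ this is the problem of [10]. For $l=0$ there is one non-linear term, the indicator of an arbitrary non-empty face of $P_M$.

**Remark 4** Problem (OPT-$F$) is polynomially solvable. It suffices to maximise $c$ over $F$ and over each non-empty $F_j\ominus F_{j+1}$. By Observation 6 below, the latter maximum is attained by a greedy solution on $F_j$, or after one further insertion, deletion or exchange. Hörsch et al. [12] prove this proximity property more generally for non-zero bases of group-labelled matroids.

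Our object of study is the polytope
$$P_M^{\bar E,F}:=\operatorname{conv}\{(\chi^I,y^I): I\in\mathcal I\}\subseteq\mathbb R^E\times\mathbb R^{l+1},$$
which we denote by $P_M^F$ if $l=0$. The main result, Theorem 13, gives a complete description of $P_M^{\bar E,F}$ and shows that it has the integer decomposition property. The description in [10] is a special case and is not used in the proof. To our knowledge, the decomposition property is new even in that case.

The difficulty lies in the polytope $F_l\ominus F$. Angulo et al. [2] studied the removal of vertices and faces in general. They showed that removing the vertices of one facet can make optimisation over a tractable 0/1 polytope NP-hard, and they treated totally unimodular systems by disjunctive programming. Our description is in the original variables. If a face of $Q_M$ is defined by a single equation $x(A)=r(A)$, then removing it amounts to adding $x(A)\le r(A)-1$, and integer decomposition of this polytope follows directly from [1]. For a general face, being outside it is a *disjunction* of such constraints, and we need a new augmentation argument. Nested products of literals without a matroid constraint were studied by Del Pia and Khajavirad [6].

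Section 2 contains the description and the decomposition theorem. In Sect. 3 we determine which of the new inequalities define facets of $P_M^F$, and Sect. 4 deals with separation. Section 5 contains the packing theorem, two counterexamples for general chains of faces and some open questions. Two routine proofs are given in the Appendix.

## 2 Complete description of $P_M^{\bar E,F}$

We use an extra symbol $*$ for "no element". Thus $I-*+f=I+f$ and $I-e+*=I-e$. Every $c\in\mathbb R^E$ is extended by $c_*:=0$.

**Definition 5** Let $F\subseteq G$ be non-empty faces of $P_M$.

- A *neighbour* of a vertex $I$ of $G$ is another vertex of $G$ of the form $I-e+f$ with $e\in I+*$ and $f\in(E\setminus I)+*$.
- A vector $c\in\mathbb Z^E$ is *forcing* (for $F$ in $G$) if every $c$-maximal vertex of $G$ lies in $F$.
- A vector $c\in\mathbb Z^E$ is a *staircase* if $\{c_e:e\in E+*\}$ is a set of consecutive integers.
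- A vector $c'$ *conforms* to $c$ if $c_e\ge c_f$ implies $c'_e\ge c'_f$ for all $e,f\in E+*$.

To pass from independent sets to bases we use the usual padding. Let $Z$ be a set of $n$ new elements. Let $M'$ be the matroid with bases $I\cup J$, where $I\in\mathcal I$, $J\subseteq Z$ and $|I|+|J|=n$. Deleting the coordinates in $Z$ maps $Q_{M'}$ onto $P_M$. The preimage $G'$ of a non-empty face $G$ is a face of $Q_{M'}$, so it is a base polytope.

**Observation 6** *Let $F\subseteq G$ be non-empty faces of $P_M$ and let $I,J$ be vertices of $G$.*

- (A1) *The vector $\chi^J-\chi^I$ is a sum of vectors $\chi^{I'}-\chi^I$ with neighbours $I'$ of $I$. If $I\in F$ and $J\notin F$, then one of these neighbours is not in $F$.*
- (A2) *Let $I\in F$ and $c\in\mathbb Z^E$. Then $I$ is $c$-maximal and $c$ is forcing if and only if $c_e-c_f\ge0$ for all neighbours $I-e+f$, and $c_e-c_f\ge1$ for those outside $F$.*
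- (A3) *If $c'$ conforms to $c$, then every $c$-maximal vertex of $G$ is $c'$-maximal.*
- (A4) *For each $e\in I\setminus J$ there is an $f\in(J\setminus I)+*$ with $I-e+f,\ J+e-f\in\mathcal I$.*

The proof is in the Appendix. We set $y_0:=1$, $y_{l+2}:=0$ and
$$\lambda_j:=y_j-y_{j+1},\qquad h_j(c):=\max\{c\cdot x:x\in F_j\},\qquad j=0,\dots,l+1.$$

**Lemma 7** *The following inequalities are valid for $P_M^{\bar E,F}$:*
$$\lambda_j\ge0,\qquad j=0,\dots,l+1,\tag{1}$$
$$x(D_{j+1})+\lambda_j\le|D_{j+1}|,\qquad j=0,\dots,l-1,\tag{2}$$
$$x(T)\le\sum_{j=0}^{l+1}\lambda_jh_j(\chi^T),\qquad T\subseteq E,\tag{3}$$
$$-x(T)\le\sum_{j=0}^{l+1}\lambda_jh_j(-\chi^T),\qquad T\subseteq E,\tag{4}$$
$$c\cdot x\le\sum_{j=0}^{l+1}\lambda_jh_j(c)-\lambda_l,\qquad c\text{ a staircase, forcing for }F\text{ in }F_l.\tag{5}$$

*Proof* Let $I\in\mathcal I$ and let $j$ be maximal with $I\in F_j$. Then $\lambda_j=1$ and all other $\lambda_i$ vanish. This gives (1), (3) and (4), and also (5) if $j\neq l$. If $j<l$, then $I$ misses an element of $D_{j+1}$, which gives the only non-trivial case of (2). If $j=l$, then $I\notin F$. So $c(I)\le h_l(c)-1$ for every forcing $c$, which gives (5). □

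We call (5) the *staircase inequalities*. There are finitely many, because staircases satisfy $|c_e|\le n$.

**Remark 8** For $F=F_l$ the vector $c=0$ is forcing, so $y_{l+1}=y_l$. The other inequalities (5) then follow from (3) and (4). Since $h_j(\chi^T)=r(T\cup\bar E_j)-|\bar E_j\setminus T|$ for $j\le l$, the inequalities (3) are the extended rank inequalities of [10]. The inequalities (1), (2) and (4) amount to the standard linearisation and non-negativity.

For $l=0$ and $y:=y_1$, the staircase inequalities read
$$c\cdot x-y\le h_0(c)-1.\tag{6}$$

Completeness is proved in three steps. First we show that (1) and (3)–(5) place $x$ in a certain Minkowski sum. Then we decompose the integer points of such sums. Finally we use (2) to give the monomials their correct values.

The first step uses threshold rounding, a standard device for difference constraints, see [13].

**Lemma 9** *Let $F\subseteq G$ be non-empty faces of $P_M$ and let $c\in\mathbb R^E$. Put $g:=\max_{x\in G}c\cdot x-\max_{x\in G\ominus F}c\cdot x$, with $g:=0$ if $F=G$. Then $c$ is a non-negative combination of vectors $\pm\chi^T$ plus a non-negative combination of forcing staircases. All these vectors conform to $c$, and the multipliers in the second combination sum to $g$.*

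*Proof* Every vector $c$ is a non-negative combination of the conforming vectors $\chi^{\{e:c_e\ge\tau\}}$, $\tau>0$, and $-\chi^{\{e:c_e\le\tau\}}$, $\tau<0$. This settles the case $g=0$.

Otherwise we scale $c$ so that $g=1$. For $\theta\in[0,1)$ put $c^\theta_e:=\lfloor c_e+\theta\rfloor$. These finitely many vectors conform to $c$, and $\int_0^1c^\theta\,d\theta=c$. Let $I$ be a $c$-maximal vertex of $G$. It lies in $F$ because $g>0$. All its neighbours $I-e+f$ satisfy $c_e-c_f\ge0$, and those outside $F$ satisfy $c_e-c_f\ge1$. Rounding preserves these inequalities, so $c^\theta$ is forcing by (A2).

Renumber the values of $c^\theta$ by consecutive integers, keeping their order and the value $0$. The resulting staircase $\bar c^\theta$ and $c^\theta$ conform to each other, so $\bar c^\theta$ is forcing by (A3). The difference $c^\theta-\bar c^\theta$ conforms to $c^\theta$, and we decompose it as in the first paragraph. □

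**Lemma 10** *If $(x,y)$ satisfies (1) and (3)–(5), then $x\in\sum_{j\ne l}\lambda_jF_j+\lambda_l(F_l\ominus F)$.*

*Proof* Let $c\in\mathbb R^E$ and apply Lemma 9 with $G=F_l$. By (A3), each $h_j$ is additive on the resulting decomposition. Adding the corresponding multiples of (3)–(5) gives
$$c\cdot x\le\sum_j\lambda_jh_j(c)-\lambda_lg.$$
The right-hand side is the maximum of $c$ over the stated sum. For $F=F_l$ recall that $\lambda_l=0$. □

The second step is the core of the paper.

**Theorem 11** *Let $M,N_1,\dots,N_k$ be matroids on $E$, let $F$ be a non-empty face of $Q_M$ and let $t\ge0$ be an integer. Every integer point*
$$x\in Q_{N_1}+\dots+Q_{N_k}+t\,(Q_M\ominus F)$$
*can be written as $x=\sum_{j=1}^k\chi^{C_j}+\sum_{i=1}^t\chi^{B_i}$ with bases $C_j$ of $N_j$ and bases $B_i\notin F$ of $M$.*

*Proof* Let $F$ be defined by the chain $\emptyset=A_0\subsetneq\dots\subsetneq A_m=E$. For $u\in Q_M$ and $W\subseteq\{1,\dots,m\}$ we define the affine functions
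$$s_i(u):=r(A_i)-u(A_i),\qquad z_i(u):=s_i(u)-s_{i-1}(u),\qquad z_W(u):=\sum_{i\in W}z_i(u).$$
We have $s_i\ge0$ and $s_0=s_m=0$. Each $z_W$ has the form $\text{const}-u(S)$ for some $S\subseteq E$, and it vanishes on $F$.

For a basis $B$ put $\delta(B):=\max_Wz_W(B)$. Then $\delta(B)=0$ if and only if $B\in F$. If $\delta(B)=1$, there are indices $a<b$ with $z_a(B)=1$, $z_b(B)=-1$ and $z_i(B)=0$ for all other $i$. In this case we call $(a,b)$ the *type* of $B$.

**Claim 1** *If $B\in F$ and $\delta(B')\ge2$, then there are bases $C,C'\notin F$ of $M$ with $\chi^C+\chi^{C'}=\chi^B+\chi^{B'}$ and $\delta(C)+\delta(C')\ge\delta(B')$.*

*Proof of Claim 1* Choose $W$ with $z_W(B')=\delta(B')$. By Theorem 3 there are $C,C'$ with the required sum such that $z_W(C)$ and $z_W(C')$ differ by at most one. These integers add up to $\delta(B')\ge2$, so both are positive.

By Theorem 2 there is a decomposition $x=\sum_j\chi^{C_j}+\sum_i\chi^{B_i}$ into bases. Choose one for which the number $p$ of bases $B_i\notin F$ is maximal. Suppose that $p<t$.

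**Claim 2** *Let $x=\sum_jv_j+\sum_{i=1}^tu_i$ with $v_j\in Q_{N_j}$ and $u_i\in Q_M$. Then $\sum_iz_{W_i}(u_i)\le p$ for all sets $W_1,\dots,W_t$.*

*Proof of Claim 2* Otherwise Theorem 2 yields a decomposition into bases in which the $\delta$-values of the $t$ bases of $M$ sum to at least $p+1$. As long as at most $p$ of them lie outside $F$, one of them has $\delta\ge2$ and another lies in $F$. Claim 1 then increases the number of bases outside $F$ without decreasing the sum. Eventually this number exceeds $p$, a contradiction.

In particular, $\sum_i\delta(B_i)\le p$. So we may assume that $B_i$ has a type $(a_i,b_i)$ for $i\le p$, and that $B_{p+1},\dots,B_t\in F$.

We form a digraph on $E$. Each of the $k+t$ bases contributes one arc $(e,f)$ for each of its exchanges in its own matroid. The *gain* of this arc is

- $z_{a_i}(B_i-e+f)-z_{a_i}(B_i)$ if it belongs to $B_i$ with $i\le p$,
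- $1$ if it belongs to $B_t$ and $B_t-e+f\notin F$,
- $0$ in all other cases.

**Claim 3** *There is a directed cycle of positive gain.*

*Proof of Claim 3* Otherwise let $c_e$ be the maximum gain of a walk starting in $e$. Then $c\in\mathbb Z^E$, and $c_e-c_f$ is at least the gain of each arc $(e,f)$. By (E2), all $C_j$ and all $B_i$ with $i>p$ are $c$-maximal bases. Likewise, $B_i$ with $i\le p$ maximises $c\cdot u+z_{a_i}(u)$ over $Q_M$, so $c(B_i)+1\ge c(B_t)$. Hence
$$c\cdot x\ge\sum_jc(C_j)+t\,c(B_t)-p.$$
By (A2) applied to $B_t$, the vector $c$ is forcing for $F$ in $Q_M$. The assumption on $x$ therefore gives $c\cdot x\le\sum_jc(C_j)+t\,(c(B_t)-1)$. This contradicts $p<t$.

Fix a cycle $\Gamma$ of positive gain with as few arcs as possible.

**Claim 4** *Consider one of the bases $C_1,\dots,C_k,B_1,\dots,B_{t-1}$. Performing all its exchanges on $\Gamma$ simultaneously yields a basis.*

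This is the shortest-cycle argument from weighted matroid intersection, and the proof is in the Appendix. We denote the new bases by $C'_j$ and $B'_i$.

The argument does not apply to $B_t$, whose gains do not come from a linear function. We therefore perform its exchanges on separate copies. Let $\mathcal H$ be the list consisting of $B'_1,\dots,B'_{t-1}$ and of one basis $B_t-e+f$ for each arc of $\Gamma$ that belongs to $B_t$. The vectors $\chi^{\{f\}}-\chi^{\{e\}}$ sum to zero along $\Gamma$, and $\Gamma$ has gain at least one. Thus
$$\sum_j\chi^{C'_j}+\sum_{H\in\mathcal H}\chi^H=x+(|\mathcal H|-t)\chi^{B_t}\qquad\text{and}\qquad\sum_{H\in\mathcal H}\delta(H)\ge p+1.\tag{7}$$

Appending a copy of $B_t$ to $\mathcal H$ preserves (7). While some member has $\delta\ge2$, we append such a copy and apply Claim 1 to these two bases. This also preserves (7), and it increases the number of members outside $F$. That number is bounded by $\sum_{H}\sum_is_i(H)$, which does not change, so the process stops. Finally we append $t$ more copies of $B_t$. Now $q\ge p+1$ members of $\mathcal H$ have a type, and all others lie in $F$.

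We say that two types $(a,b)$ and $(a',b')$ *touch* if $b=a'$ or $b'=a$. Choose a maximal matching between $B_1,\dots,B_p$ and the $q$ typed members of $\mathcal H$ such that matched types do not touch. Let $\mu$ be its size. For $i<t$ we select distinct members $H_i$ of the list and sets $W_i$.

- If $B_i$ is matched to a member of type $(a',b')$, let $H_i$ be this member and $W_i:=\{a_i,a'\}$. Then $z_{W_i}(B_i)=z_{W_i}(H_i)=1$.
- Otherwise let $H_i$ be a member in $F$. Put $W_i:=\{a_i\}$ if $i\le p$, and $W_i:=\emptyset$ if $i>p$.

Let $\mathcal R$ be the list of the remaining $|\mathcal H|-t+1$ members.

**Claim 5** *There is a set $W_t$ with $\mu+\sum_{H\in\mathcal R}z_{W_t}(H)\ge p+1$.*

*Proof of Claim 5* If $\mu=p$, then $\mathcal R$ has a member of some type $(a,b)$. Take $W_t=\{1,\dots,a\}$. The function $z_{W_t}=s_a$ is non-negative and equals one on this member.

If $\mu<p$, then some $B_i$ with $i\le p$ is unmatched. By maximality, each of the $q-\mu$ types $(a,b)$ in $\mathcal R$ touches $(a_i,b_i)$. So either $a<b=a_i$ or $b_i=a<b$. Hence all first components lie in $\{1,\dots,a_i-1\}\cup\{b_i\}$, and no second component does. With this set as $W_t$, the left-hand side equals $q\ge p+1$.

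Put $\varepsilon:=1/|\mathcal R|$ and
$$v_j:=(1-\varepsilon)\chi^{C_j}+\varepsilon\chi^{C'_j},\qquad u_i:=(1-\varepsilon)\chi^{B_i}+\varepsilon\chi^{H_i}\ \ (i<t),\qquad u_t:=\varepsilon\sum_{H\in\mathcal R}\chi^H.$$
These points lie in the respective base polytopes. By (7) their sum is
$$(1-\varepsilon)(x-\chi^{B_t})+\varepsilon\big(x+(|\mathcal R|-1)\chi^{B_t}\big)=x.$$
But Claim 5 gives $\sum_iz_{W_i}(u_i)\ge(1-\varepsilon)p+\varepsilon(p+1)>p$, contradicting Claim 2. Hence $p=t$. □

**Corollary 12** *Let $G_1,\dots,G_k,G$ be non-empty faces of independence polytopes of matroids on $E$, let $F$ be a non-empty face of $G$ and let $t\ge0$ be an integer. Every integer point of $G_1+\dots+G_k+t(G\ominus F)$ is the sum of one vertex of each $G_j$ and $t$ vertices of $G$ outside $F$.*

*Proof* Pad all matroids with the same set $Z$. The given point $x$ lifts to a point $(x,u)\in\sum_jG'_j+t(G'\ominus F')$. The vector $v:=(k+t)\chi^Z-u$ is non-negative, and $v(Z)=x(E)$. So $(0,v)$ lies in the sum of $x(E)$ copies of $Q_U$, where the bases of the matroid $U$ are the one-element subsets of $Z$. Apply Theorem 11 to the integer point $(x,u+v)$ and delete the coordinates in $Z$. □

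We can now prove the main result.

**Theorem 13** *The inequalities (1)–(5) completely describe $P_M^{\bar E,F}$, and $P_M^{\bar E,F}$ has the integer decomposition property.*

*Proof* Let $(x,y)$ satisfy (1)–(5), and let $t$ be a positive integer such that $t(x,y)$ is integral. We show that $t(x,y)$ is a sum of $t$ points $(\chi^I,y^I)$. Since (1)–(5) is a valid finite rational system, this proves both statements.

By Lemma 10 and Corollary 12, $tx$ is the sum of the incidence vectors of $t$ independent sets with labels in $\{0,\dots,l+1\}$. Exactly $t\lambda_j$ sets have label $j$, and they lie in $F_j$. The sets with label $l$ do not lie in $F$. It remains to achieve that no set with label $j<l$ contains $D_{j+1}$. We do this for $j=0,\dots,l-1$ in this order.

Suppose that $I$ has label $j$ and contains $D_{j+1}$. By (2), the $t$ sets together miss at least $t\lambda_j$ elements of $D_{j+1}$, counted with multiplicity. The set $I$ and the sets with larger labels miss none. So there is a set $J$ that either has a smaller label and misses an element of $D_{j+1}$, or has label $j$ and misses at least two.

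Choose $e\in D_{j+1}\setminus J$ and replace $I,J$ by $I-e+f$ and $J+e-f$ as in (A4). Since $\bar E_{j+1}\subseteq I$, we have $f\notin\bar E_{j+1}$. Hence the intersections of both sets with $\bar E_j$ are unchanged, and the conditions for smaller labels are preserved. The new $I$ misses $e$. If $J$ has label $j$, it still misses an element of $D_{j+1}$. So the number of sets with label $j$ that contain $D_{j+1}$ decreases.

At the end each label is the largest index $j$ with $I\in F_j$. Therefore the vectors $y^I$ sum to $ty$. □

**Remark 14** The decompositions can be found in time polynomial in $n$ and the number of summands. In Theorem 11, start with any decomposition into bases, and let $p<t$ of the $B_i$ lie outside $F$. If some $\delta(B_i)\ge2$, then Claim 1 increases $p$. Otherwise Claims 3–5 produce sets $W_i$ for which the bound of Claim 2 fails, and the proof of that claim increases $p$. A positive cycle with fewest arcs is found by dynamic programming over walks. The number of calls to Theorem 3 is polynomial because all $s_i$ and $m$ are at most $n$. If there is no initial decomposition or no positive cycle, then $x$ is not in the Minkowski sum.

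## 3 Facetial structure of $P_M^F$

In this section $l=0$. As in [10], a *root* of an inequality is an independent set that satisfies it with equality. Let $c$ be forcing. The roots of (6) are the $c$-maximal sets and the sets $J\notin F$ with $c(J)=h_0(c)-1$.

Fix a $c$-maximal set $I$. Let $\Gamma(c,I)$ be the graph on $E+*$ with an edge $\{e,f\}$ for each neighbour $I-e+f$ that is a root.

**Proposition 15** *If $\Gamma(c,I)$ has $\kappa$ components, then (6) defines a face of dimension $n+1-\kappa$. In particular, if $P_M^F$ is full-dimensional, then (6) defines a facet if and only if $\Gamma(c,I)$ is connected.*

*Proof* We claim that $a\cdot x+\beta y$ is constant on the roots if and only if $a':=a+\beta c$ is constant on each component of $\Gamma(c,I)$. Since $a'_*=0$, such pairs $(a,\beta)$ form a space of dimension $\kappa$, which proves the statement.

We have $a\cdot x+\beta y=a'\cdot x-\beta(c\cdot x-y)$. So this function is constant on the roots if and only if $a'\cdot x$ is. In that case, comparing $I$ with its neighbours gives $a'_e=a'_f$ for every edge $\{e,f\}$.

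Conversely, let $a'$ be constant on components and let $J$ be a root. Write $\chi^J-\chi^I$ as in (A1). No step increases $c$. If $J$ is $c$-maximal, then all steps preserve $c$. Otherwise the total loss is one, and some step leaves $F$. This step loses at least one, so it loses exactly one and all other steps preserve $c$. In both cases every step is an edge of $\Gamma(c,I)$. Hence $a'(J)=a'(I)$. □

All $x$-coefficients in the description of [10] lie in $\{0,\pm1\}$. In contrast, a single product of literals can require staircases with linearly many steps.

**Example 16** Let $m\ge1$. Consider the graphic matroid of the fan with spokes $e_0,\dots,e_{2m}$ and rim edges $f_1,\dots,f_{2m}$, where $f_i$ forms a triangle with $e_{i-1}$ and $e_i$. Let
$$y=\prod_{i\text{ odd}}x_{e_i}\prod_{i\text{ even}}(1-x_{f_i}).$$
Then the following inequality defines a facet of $P_M^F$:
$$\sum_{i=1}^{2m}\Big(\lceil i/2\rceil\,x_{e_i}+(\lceil i/2\rceil-1)\,x_{f_i}\Big)-y\le m(m+1)-1.$$

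To see this, let $c$ be the vector of $x$-coefficients and let $I$ be the set of spokes. The exchanges $(e_{i-1},f_i)$ with $i$ odd stay in $F$ and preserve $c$. All other exchanges leave $F$ and lose exactly one. Deleting $e_0$ stays in $F$ and preserves $c$, and every other deletion loses at least one. So $c$ is forcing by (A2), and $\Gamma(c,I)$ contains the spanning path $*,e_0,f_1,e_1,\dots,f_{2m},e_{2m}$. The face therefore has dimension $n$. It is proper because the empty set is not a root.

## 4 Separation

The inequalities (1) and (2) can be checked one by one, and (3) and (4) lead to submodular function minimisation as in [10]. For (5) we also have to choose the forcing vector. By (A2), the forcing vectors with a prescribed maximiser form a lattice. The following proof shows that $n+1$ candidate maximisers suffice.

**Theorem 17** *The separation problem for $P_M^{\bar E,F}$ can be solved in strongly polynomial time by at most $n+2$ submodular function minimisations.*

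*Proof* Let $(\bar x,\bar y)$ satisfy (1) and (2), with associated values $\lambda_j$. Put
$$\sigma(c):=\sum_j\lambda_jh_j(c)-c\cdot\bar x.$$
Let $r_j$ be the rank function of the matroid with base polytope $F'_j$. Then $h_j(c)$ is the value of the Lovász extension of $r_j$ at $(c,0)$. Hence $\sigma$ is submodular with respect to componentwise maximum and minimum, see [13].

For $T\subseteq E$ define
$$\rho(T):=\sigma(\chi^T),\qquad \rho(T+*):=\sigma(-\chi^{E\setminus T}).$$
We have $h_j(\chi^T)=r_j(T)$ and $h_j(-\chi^{E\setminus T})=r_j(T\cup Z)-n$. So, up to a modular function, $\rho$ equals $\sum_j\lambda_jr_j$ with $*$ standing for $Z$. It is therefore submodular on $E+*$, and $\rho(\emptyset)=\rho(E+*)=0$.

We minimise $\rho$ by Schrijver's algorithm [14]. A negative minimum gives a violated inequality (3) or (4).

Otherwise the algorithm ends with a convex combination of at most $n+1$ greedy vectors of $\rho$ that has no negative entry. Its entries sum to zero, so it is the zero vector. Restricted to $E$, a greedy vector equals $\sum_j\lambda_j\chi^{I_j}-\bar x$, where $I_j\in F_j$ is obtained by the greedy algorithm for the same order. We thus get a convex combination
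$$\bar x=\sum_{s}\mu_s\sum_j\lambda_j\chi^{I_j^s}$$
with at most $n+1$ indices $s$. Consequently, for all $c$,
$$\sigma(c)=\sum_s\mu_s\sum_j\lambda_j\big(h_j(c)-c(I_j^s)\big)\ \ge\ \lambda_l\min_s\big(h_l(c)-c(I_l^s)\big)\ \ge\ 0.$$

Inequality (5) is violated if and only if $\sigma(c)<\lambda_l$. Since $c$ is integral, some $I^s_l$ is then $c$-maximal in $F_l$, and it lies in $F$.

For each $s$ with $I_l^s\in F$, let $\mathcal C_s$ be the set of integer vectors in $[-n,n]^E$ that satisfy the difference constraints (A2) for $I_l^s$. This set contains $2\chi^{I^s_l}-\chi^E$ and is closed under componentwise maximum and minimum. Encoding $c$ by $\{(e,i):-n<i\le c_e\}$ turns $\mathcal C_s$ into a lattice family on $2n^2$ elements. Its smallest and largest members, and the smallest member containing a given element, are found by shortest path computations. So $\sigma$ can be minimised over $\mathcal C_s$ in strongly polynomial time [15, Sect. 49.3].

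If all these minima are at least $\lambda_l$, then (5) holds. Otherwise we have a forcing $c$ with $\sigma(c)<\lambda_l$. Let $\bar c$ be its staircase, as in the proof of Lemma 9. Then $\sigma(\bar c)=\sigma(c)-\sigma(c-\bar c)\le\sigma(c)$, so (5) is violated for $\bar c$. □

## 5 Extensions and future work

Edmonds [7] extended the tree packing theorem of Tutte and Nash-Williams to matroids: there are $t$ disjoint bases if and only if condition (i) below holds. Our results give the corresponding theorem for bases outside a face. It applies, for instance, to spanning trees that are not of minimum weight, and to bases that satisfy a given clause.

**Theorem 18** *Let $F$ be a non-empty proper face of $Q_M$ and let $t$ be a positive integer. Then $M$ has $t$ pairwise disjoint bases outside $F$ if and only if*

(i) *$|E\setminus T|\ge t\,(r(E)-r(T))$ for all $T\subseteq E$, and*

(ii) *for every chain $T_1\subsetneq\dots\subsetneq T_k\subseteq E$ such that each basis $B$ with $|B\cap T_i|=r(T_i)$ for all $i$ lies in $F$,*
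$$\sum_{i=1}^k|E\setminus T_i|\ \ge\ t\Big(1+\sum_{i=1}^k\big(r(E)-r(T_i)\big)\Big).$$

*A largest family of disjoint bases outside $F$ can be found in polynomial time.*

*Proof* Every basis has at least $r(E)-r(T)$ elements outside $T$. For a chain as in (ii), a basis outside $F$ exceeds this bound for some $T_i$. This proves necessity.

For sufficiency let $c\le0$ and apply Lemma 9 with $G=Q_M$. All conforming vectors are non-positive. So $c$ is a combination of vectors $-\chi^{E\setminus T}$ and of forcing staircases $-\sum_i\chi^{E\setminus T_i}$. The maximal bases for such a staircase are exactly those with $|B\cap T_i|=r(T_i)$ for all $i$, so its chain is as in (ii). Adding the corresponding multiples of (i) and (ii) and using (A3) gives
$$c(E)\le t\max\{c\cdot u:u\in Q_M\ominus F\}.$$
As this holds for all $c\le0$, there is a point $u\in t(Q_M\ominus F)$ with $u\le\chi^E$. Hence $\chi^E\in[0,1]^E+t(Q_M\ominus F)$. The cube is the independence polytope of the free matroid, so Corollary 12 gives the bases. For the algorithm we apply Remark 14 for $t=1,\dots,n$. □

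In Theorem 13 only the smallest face of the chain is arbitrary. The next two examples show that this restriction cannot simply be dropped, even if all faces are defined by products of literals.

**Example 19** Consider the graphic matroid of the wheel with spokes $e_1,\dots,e_4$ and rim edges $f_1,\dots,f_4$. Here $f_i$ forms a triangle with $e_i$ and $e_{i+1}$, indices modulo 4. Let $B$ be the set of spokes and
$$y_1=\prod_{i\in\{1,3\}}x_{e_i}(1-x_{f_i}),\qquad y_2=\prod_{i=1}^4x_{e_i}(1-x_{f_i}).$$
The exchanges of $B$ form a cycle of length eight. Take half the sum of the points $(\chi^I,y^I)$ of the eight resulting trees. This is the integer point with $x_{e_i}=3$, $x_{f_i}=1$ and $y=(1,0)$, and it lies in four times the linearised polytope.

Suppose that it is the sum of the points of four forests. They have 16 edges in total, so all are spanning trees. None equals $B$, because $y_2=0$. So each has exactly one rim edge, and the four exchanges form a perfect matching of the cycle. The two perfect matchings give $y_1=2$ and $y_1=0$. Hence the integer decomposition property fails.

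**Example 20** For every $l\ge1$ there is a binary matroid on $6l+4$ elements with $l$ nested products of literals such that every complete description of the linearised polytope with integer coefficients contains a coefficient of absolute value at least $2^{l-1}$.

Take nodes $o,u_0,\dots,u_l$ with values $\pi(o)=0$ and $\pi(u_j)=2^j$. For $j=1,\dots,l$ call $(u_{j-1},o)$ and $(u_j,u_{j-1})$ the *links* of level $j$. We build a bipartite graph. It has an edge $e_vf_v$ for each node $v$, and a path $f_v,a,b,e_u$ with two new vertices $a,b$ for each link $(u,v)$. Let $B$ consist of all vertices $e_v$ and $a$. Let $M$ be the binary matroid on the vertices in which $B$ is a basis whose exchanges are the edges of this graph. Let $y_j$ indicate that a set agrees with $B$ on all vertices $a,b$ of links of level at most $j$.

Put $c_{e_v}=c_{f_v}=2^l+\pi(v)$. For a link $(u,v)$ put $c_a=2^l+\pi(u)$ and $c_b=2^l+\pi(v)$. An exchange $(e_v,f_v)$ preserves $c$, and an exchange on a link of level $j$ loses $2^{j-1}$. By (E2), all bases satisfy
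$$c\cdot x+\sum_{j=1}^l2^{j-1}(y_{j-1}-y_j)\le c(B),$$
where $y_0=1$. The other independent sets satisfy it because all $c_e\ge2^l$. The basis $B$ and all bases obtained from it by one exchange are roots.

This inequality is a non-negative combination of inequalities
$$c'\cdot x+\sum_j\gamma_j(y_{j-1}-y_j)\le\beta$$
of any complete description, and all these bases are roots of each of them. It follows that $c'_{e_v}=c'_{f_v}=:\pi'(v)$, and that $\pi'(u)-\pi'(v)=\gamma_j$ for each link $(u,v)$ of level $j$. Hence
$$\pi'(u_l)-\pi'(o)=2^l\big(\pi'(u_0)-\pi'(o)\big).$$
Since $\pi(u_0)\neq\pi(o)$, at least one of the inequalities has $\pi'(u_0)\ne\pi'(o)$. This proves the bound.

Several questions remain open. We do not know which chains of faces, beyond those of Theorem 13, lead to the integer decomposition property. The running time in Remark 14 is polynomial in $t$, and an algorithm polynomial in $\log t$ would be desirable. A related question is whether every integer point of $tP_M^{\bar E,F}$ has a decomposition with at most $\dim P_M^{\bar E,F}+1$ distinct summands. Finally, Proposition 15 only treats the staircase inequalities for $l=0$, and a minimal description of $P_M^{\bar E,F}$ is still missing.

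## Appendix

*Proof of Observation 6* For (A1), extend $I$ and $J$ to vertices of $G'$ and apply (E2) to the matroid with base polytope $G'$. Deleting the coordinates in $Z$ turns each exchange into a step to a neighbour of $I$ or into the zero vector. If $I$ and all these neighbours lie in $F$, then $\chi^J\in G\cap\operatorname{aff}F=F$.

By (A1), a vertex $I$ is $c$-maximal if and only if $c_e\ge c_f$ for all its neighbours $I-e+f$. This gives (A3).

The conditions in (A2) are necessary because $c$ is integral. If they hold, then $I$ is $c$-maximal, and (A1) gives $c(J)\le c(I)-1$ for every vertex $J\notin F$.

For (A4), apply (E1) to the extensions of $I$ and $J$ in $M'$. If the resulting element $f$ lies in $Z$, replace it by $*$. □

*Proof of Claim 4 in the proof of Theorem 11* Let $X$ be the basis under consideration. Its arcs have gains $w_f-w_e$ for some $w\in\mathbb Z^E$. Its arcs on $\Gamma$ form a matching. By (E3) it suffices to show that the exchanges of $X$ contain no other perfect matching on the same elements.

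Suppose that they do. Then there are $d\ge2$ distinct arcs $(e_i,f_i)$ of $X$ on $\Gamma$, indexed modulo $d$, such that all $(e_i,f_{i-1})$ are arcs of $X$ as well. Let $\Gamma_i$ be the path on $\Gamma$ from $f_{i-1}$ to $f_i$. It has fewer arcs than $\Gamma$ and ends with $(e_i,f_i)$. Together these paths traverse $\Gamma$ a positive integer number of times, so their total gain is positive.

Replacing the last arc of $\Gamma_i$ by $(e_i,f_{i-1})$ turns $\Gamma_i$ into a cycle. The total gain does not change, because $\sum_iw_{f_i}=\sum_iw_{f_{i-1}}$. So one of these shorter cycles has positive gain, contrary to the choice of $\Gamma$. □
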